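\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Modified Equations for Ill-Posed Problems in Hilbert Spaces: A Sharp Threshold in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic modified equation (SME) replaces the sampling noise of stochastic gradient descent (SGD) by Gaussian noise. In Hilbert spaces this has been justified for smooth test functionals on bounded time intervals. We determine when it is valid for all bounded measurable functionals, and in equilibrium, for ill-posed linear inverse problems with noisy measurements. We bound the total variation distance between SGD and the discretized SME at every iteration and for every spectral truncation, without a spectral gap. For measurements with bounded eigenfunctions, the two infinite-dimensional invariant measures are $O(\sqrt\eta)$ apart, where $\eta$ is the step size, whenever the eigenvalues of the Hessian satisfy $\sum_k k\lambda_k<\infty$.

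For deconvolution with skewed noise this condition is exact. If the series converges, the distance has order $\sqrt\eta$. If it diverges, the invariant measures are mutually singular for every small step size. On bounded time intervals, $n$ steps of the two dynamics agree on $o(\sqrt n)$ modes, and in general on no more. Finally, the equilibrium of the continuous-time SME is always singular to that of SGD, so in infinite dimensions only the discretized equation can be faithful.
\end{abstract}

\section{Introduction}

In an inverse problem one recovers a function from indirect and noisy measurements. When the measurements are processed one at a time, the natural solver is stochastic gradient descent (SGD) in a Hilbert space $H$ \cite{JL}. Its output is random, and to quantify the uncertainty of the reconstruction one needs a tractable description of its law.

Stochastic modified equations (SMEs) \cite{LTE17,LTE19} offer such a description. Cerrai, Li, Nair and Yoon \cite{CLNY} constructed the SME in $H$. They showed that SGD and the Euler--Maruyama discretization of the SME differ by $O(\eta^2)$, on bounded time intervals and for test functionals with three bounded derivatives. They raised the question of the right class of test functionals. They also left open how the invariant measures of the SME relate to SGD, and how the dynamics interacts with finite-dimensional truncation.

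For ill-posed problems these questions are different in kind from their Euclidean counterparts. The Hessian is compact, so there is no contraction. Noise eventually fills every mode, and the equilibrium resembles a white noise, on which a smooth functional on $H$ cannot even be evaluated. Moreover, small errors in infinitely many modes can make two measures mutually singular. It is therefore unclear whether the SME can predict the probability of an arbitrary event.

We answer these questions for linear measurements $y=\ip a{\phi^\dagger}+\xi$, with a random sensing vector $a$ and independent noise $\xi$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and eigenvectors of the Hessian $A=\E\,a\otimes a$. We compare
\begin{itemize}
\item $\phi_n$, the SGD iterates, whose error has the limit law $\pi$;
\item $\tilde\varphi_n$, the discretized SME, whose error has the limit law $\tilde\pi$;
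\item $\varphi_t$, the continuous-time SME.
\end{itemize}
Suppose for the moment that $\ip a{e_k}^2\le \mathrm{const}\cdot\lambda_k$, and let $\Pi$ project onto the first $D$ modes. Under a mild condition on the noise, Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:intro}
\TV(\Pi\phi_n,\Pi\tilde\varphi_n)\ \lesssim\ \sqrt{\eta\Big(1+\sum_k k\lambda_k\Big)}+\frac{D}{\sqrt n}\qquad\text{for all $n$ and $D$.}
\end{equation}
Letting $n\to\infty$ and then $D\to\infty$ bounds the distance between the full invariant measures. For deconvolution with $\E\xi^3\neq0$, Theorem~\ref{thm:sharp} shows that both terms are needed, and that for all small $\eta$
\begin{equation}\label{eq:dichotomy}
\TV(\pi,\tilde\pi)\asymp\sqrt\eta\quad\text{if }\sum_k k\lambda_k<\infty,
\qquad
\TV(\pi,\tilde\pi)=1\quad\text{if }\sum_k k\lambda_k=\infty .
\end{equation}
Thus the SME is accurate exactly when the problem is \emph{sufficiently ill-posed}. A kernel that smooths by $s$ derivatives in $d$ variables is admissible for $s>d/2$, but the SME describes its equilibrium only for $s>d$. The reason is that mode $k$ averages about $1/(\eta\lambda_k)$ measurements, so weakly observed modes are more nearly Gaussian. The series measures whether this gain outweighs the growing number of modes.

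The proofs have two main components. First, conditionally on the sensing vectors, the error of SGD is a weighted sum of the noise variables. We prove a dimension-free central limit theorem in total variation for such sums, and we estimate the weights, which involve random operator products of unbounded length. Second, for the converse we construct cubic statistics that converge to a nonzero constant under SGD. This is impossible under any mixture of centered Gaussian measures.

Earlier long-time results are finite-dimensional. Uniform-in-time weak error bounds for SMEs were proved under local or global strong convexity in \cite{FGLLL,LW}. Invariant laws of SGD and of its diffusion models are studied in \cite{MHB,DDB,CMM,SP}, and a sharp Wasserstein rate for strongly convex objectives is given in \cite{Seo}. For least squares, Berry--Esseen bounds are known over convex sets, with dimension-dependent constants \cite{SDKS}, and for linear functionals \cite{ABG}. To our knowledge, no total variation comparison of infinite-dimensional equilibria was known, nor was the threshold \eqref{eq:dichotomy}.

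Our central limit theorem is closest to that of Bubeck and Ganguly \cite{BG}, which assumes a Poincar\'e inequality and carries a factor of the dimension. Cubic statistics are used for lower bounds there as well. We also borrow the combination of Stein kernels and scores from \cite{NPS}, the splitting of the noise from \cite{BC}, and a frame identity for the Kaczmarz algorithm from \cite{KM}.

Section~\ref{sec:prelim} collects the probabilistic tools. Section~\ref{sec:model} introduces the dynamics and constructs the invariant measures. Section~\ref{sec:upper} proves the error bound, and Section~\ref{sec:sharp} proves its sharpness.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the operator norm. The Hilbert--Schmidt norm of an operator or a multilinear form is $\|\cdot\|_2$. The operator $u\otimes v$ is $h\mapsto\ip vh u$. For a symmetric trilinear form we abbreviate $\cT(u)=\cT(u,u,u)$.

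\subsection{Total Variation and Gaussian Mixtures}

Let $\TV(X,Y)=\sup_E|\mathbb P(X\in E)-\mathbb P(Y\in E)|$. This distance decreases under measurable maps, is at most the mean of the distances between conditional laws, and is lower semicontinuous under weak convergence. Throughout, $G$ is a standard Gaussian vector in a Euclidean space, independent of everything else. Pinsker's inequality gives the dimension-free bounds
\begin{equation}\label{eq:gauss}
\TV(G+h,G)\le|h|,\qquad \TV(N(0,\Gamma),G)\le C\|\Gamma-I\|_2 .
\end{equation}
A centered Gaussian vector $Z$ in a Hilbert space satisfies $\E|Z|^4\le3(\E|Z|^2)^2$.

We call a random vector a \emph{Gaussian mixture} if it is a centered Gaussian conditionally on some $\sigma$-algebra.

\begin{lemma}\label{lem:mixture}
For each $i$, let $X_i$ and $\tilde X_i$ be random vectors in the same Euclidean space, with $\tilde X_i$ a Gaussian mixture. If there are symmetric trilinear forms with $\cT_i(X_i)\to m\ne0$ in probability, then $\TV(X_i,\tilde X_i)\to1$.
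\end{lemma}
\begin{proof}
By the Carbery--Wright inequality \cite{CW}, a nonzero polynomial $p$ of degree at most three in a Gaussian vector satisfies $\mathbb P(|p|\le\varepsilon(\E p^2)^{1/2})\le C\varepsilon^{1/3}$, with $C$ absolute. Under a centered Gaussian law, $p=\cT_i-m$ has mean $-m$, so $\E p^2\ge m^2$. Hence the set $\{|\cT_i-m|\le\varepsilon|m|\}$ has probability at most $C\varepsilon^{1/3}$ for $\tilde X_i$. For $X_i$ its probability tends to one.
\end{proof}

\subsection{Sums of Independent Vectors}

Let $\xi,\xi_0,\xi_1,\dots$ be i.i.d.\ real random variables. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^4<\infty$.
\item The law of $\xi$ dominates a positive multiple of Lebesgue measure on some interval.
\end{enumerate}
Unless stated otherwise, the positive constants $C$, $c$ and $\eta_0$ depend only on this law. The following proposition is proved in Appendix~\ref{app}.

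\begin{proposition}\label{prop:clt}
The following bounds hold in every Euclidean space.
\begin{enumerate}[label=(\alph*)]
\item Let $Y$ be a finite sum of independent centered vectors $Y_m$, with $\mathrm{Cov}\,Y\preceq b^2I$. Put $m_4=\sum_m\E|Y_m|^4$ and let $Z\sim N(0,\mathrm{Cov}\,Y)$. Then
\[
\TV(Y+G,Z+G)\le C\big(b\sqrt{m_4}+m_4\big).
\]
\item For any finite family of deterministic vectors $b_m$,
\[
\TV\Big(\sum_m\xi_mb_m,\,G\Big)\le C\Big\|\sum_mb_m\otimes b_m-I\Big\|_2+C\Big(\sum_m|b_m|^4\Big)^{1/2}.
\]
\end{enumerate}
\end{proposition}

The lower bounds require the mean and variance of a cubic form.

\begin{lemma}\label{lem:cubic}
Suppose that $\E\xi^6<\infty$. Let $X=\sum_m\xi_mb_m$ in a Euclidean space, with $\sum_m|b_m|^2<\infty$, and put $t_{klm}=\cT(b_k,b_l,b_m)$. Then
\[
\E\,\cT(X)=\E\xi^3\sum_mt_{mmm},\qquad
\mathrm{Var}\,\cT(X)\le C\sum_{k,l,m}t_{klm}^2+C\sum_l\Big(\sum_mt_{mml}\Big)^2 .
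\]
\end{lemma}
\begin{proof}
The series for $X$ converges in $L^6$, so we may take it finite. Then
\begin{align*}
\cT(X)={}&\sum_{k,l,m\text{ distinct}}t_{klm}\xi_k\xi_l\xi_m+3\sum_{l\ne m}t_{mml}(\xi_m^2-1)\xi_l\\
&+3\sum_l\Big(\sum_mt_{mml}\Big)\xi_l+\sum_mt_{mmm}(\xi_m^3-3\xi_m).
\end{align*}
Within each of the four sums, terms with different index sets are uncorrelated.
\end{proof}

\section{SGD and Modified Equations for Linear Inverse Problems}\label{sec:model}

\subsection{The Model and Its Noise Structure}

Let $H$ be a real separable Hilbert space and $\phi^\dagger\in H$ the unknown. With $\gamma=(a,\xi)$ and $y=\ip a{\phi^\dagger}+\xi$, we minimize $\mathcal F=\E\,\mathcal F_\gamma$, where $\mathcal F_\gamma(\phi)=\frac12(\ip a\phi-y)^2$. We assume:
\begin{enumerate}[label=(A\arabic*),start=3]
\item The vector $a$ is independent of $\xi$, $|a|\le1$, and $A=\E\,a\otimes a$ is injective.
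\end{enumerate}
The unit bound on $a$ and the unit variance of $\xi$ are normalizations. SGD is the iteration $\phi_{n+1}=\phi_n-\eta\nabla\mathcal F_{\gamma_n}(\phi_n)$, with i.i.d.\ $\gamma_n$ and deterministic $\phi_0\in H$. We always take $\eta\le1/20$.

In terms of the error $x=\phi-\phi^\dagger$, the gradient is $\nabla\mathcal F=Ax$. The gradient noise and its covariance are
\[
V=\nabla\mathcal F-\nabla\mathcal F_\gamma=Bx+\xi a,\qquad Q(x)=\E[Bx\otimes Bx]+A,\qquad B=A-a\otimes a .
\]
Put $|v|_A=|A^{1/2}v|$. For a bounded operator $S$ on $H$, or from $H$ to another Hilbert space, put $r(S)=\sup|Sa|^2$, the supremum being over the support of $a$. Two quantities govern the error:
\begin{equation}\label{eq:Lambda}
\Lambda(t)=1+\int_0^tr(e^{-sA})^2\,ds,\qquad N(\Pi)=r(A^{-1/2}\Pi).
\end{equation}
Here $\Pi$ is the orthogonal projection onto the span of $D\ge1$ of the vectors $e_k$. Note that $\Lambda(t)\le1+t$ and $N(\Pi)\ge\E|A^{-1/2}\Pi a|^2=D$.

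If $\ip a{e_k}^2\le C_0\lambda_k$ for all $k$, then $N(\Pi)\le C_0D$ and
\begin{equation}\label{eq:series}
\Lambda(\infty)\le1+C_0^2\sum_{j,k}\frac{\lambda_j\lambda_k}{2(\lambda_j+\lambda_k)}\le1+C_0^2\sum_kk\lambda_k .
\end{equation}
After rescaling, this covers the sine-basis model of Gaussian blur in \cite[Section~5.2]{CLNY}, with noise added to the measurements. Its eigenvalues decay faster than any power.

\subsection{The Modified Equations}

Following \cite{CLNY}, let $\sigma(x)u=\E[Vu(\gamma)]$ for square-integrable functions $u$ of $\gamma$, so that $\sigma\sigma^*=Q$. For the error, the SME reads
\begin{equation}\label{eq:sme}
dx_t=-Ax_t\,dt+\sqrt\eta\,\sigma(x_t)\,dW_t,
\end{equation}
where $W$ is a cylindrical Wiener process. Its Euler--Maruyama discretization $\tilde\varphi_n$ starts from $\phi_0$. It moves the error from $x$ to a Gaussian vector with mean $Mx$ and covariance $\eta^2Q(x)$, where $M=I-\eta A$.

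The errors of both discrete dynamics therefore obey a recursion
\begin{equation}\label{eq:rec}
x_{m+1}=L_mx_m+\eta\zeta_m,\qquad L_m=M+\eta B_m,
\end{equation}
with i.i.d.\ steps $(B_m,\zeta_m)$:
\begin{itemize}
\item For SGD, $B_m=A-a_m\otimes a_m$ and $\zeta_m=\xi_ma_m$.
\item For the discretized SME, $B_m$ is a centered Gaussian self-adjoint Hilbert--Schmidt operator with the covariance of $A-a\otimes a$, and $\zeta_m\sim N(0,A)$ is independent of it.
\end{itemize}
We call $(a_m)$ in the first case, and $(B_m)$ in the second, the \emph{environment}. Given the environment, the $\zeta_m$ are independent and centered. Their conditional covariance $A_m$ equals $a_m\otimes a_m$ for SGD and $A$ for the SME.

For both dynamics,
\begin{equation}\label{eq:Bmom}
\E|SB_mv|^2\le r(S)|v|_A^2,\qquad \E|SB_mv|^4\le16\,r(S)^2|v|^2|v|_A^2 .
\end{equation}
Indeed, for SGD the vector $-SB_mv$ is the centered version of $\ip avSa$. For the SME it is Gaussian with the same covariance. We also have $|Mv|^2\le|v|^2-(2-\eta)\eta|v|_A^2$, and consequently
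\begin{equation}\label{eq:Msmooth}
\eta\sum_{i\ge0}|M^iv|_A^2\le|v|^2,\qquad\|A^{1/2}M^i\|^2\le\frac1{\eta(i+1)} .
\end{equation}

\subsection{Random Products and Invariant Measures}

Write $P_{n,m}=L_{n-1}\cdots L_m$, $P_m=P_{m,0}$ and $\hat P_m=P_m^*=L_0\cdots L_{m-1}$. The operators $P_m$ and $\hat P_m$ have the same law. The next lemma contains no constant that grows with time.

\begin{lemma}\label{lem:prod}
Let $u\in H$, and let $S$ be a bounded operator commuting with $A$. Put $v_m=P_mu$ and $y_m=S(P_m-M^m)u$. For both dynamics,
\begin{enumerate}[label=(\alph*)]
\item $\eta\sum_m\E|v_m|_A^2\le|u|^2$;
\item $\sum_m\E|y_m|_A^2\le r(S)|u|^2$;
\item $\sup_m\E|y_m|^4+\eta\sum_m\E\,|y_m|_A^2|y_m|^2\le C\eta^2r(S)^2|u|^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r(S)$. By \eqref{eq:Bmom}, $\E|v_{m+1}|^2\le\E|v_m|^2-\eta\E|v_m|_A^2$, which gives (a). Since $y_{m+1}=My_m+\eta SB_mv_m$,
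\[
\E|y_{m+1}|^2\le\E|y_m|^2-\eta\E|y_m|_A^2+\eta^2r\,\E|v_m|_A^2 .
\]
Summing and using (a) gives (b).

For (c), let $\theta=20\eta r\le r$ and $w_m=(y_m,\sqrt\theta\,v_m)\in H\oplus H$. Condition on the first $m$ steps and drop the index $m$. Then $w_{m+1}=\bar w+d$, where $\bar w=(My,\sqrt\theta Mv)$ and $d$ is centered. By \eqref{eq:Bmom} for the operator $(S,\sqrt\theta I)$, and because $\theta|v|^2\le|w|^2$,
\[
|\bar w|^2\le|w|^2-\eta|y|_A^2-20\eta^2r|v|_A^2,\quad
\E|d|^2\le2\eta^2r|v|_A^2,\quad
\E|d|^4\le4\eta^3r|v|_A^2|w|^2 .
\]
Expanding the fourth power gives
\begin{align*}
\E|\bar w+d|^4&\le|\bar w|^4+8|\bar w|^2\E|d|^2+3\E|d|^4\\
&\le|w|^4-\eta|y|_A^2|w|^2+(-20+16+12\eta)\,\eta^2r|v|_A^2|w|^2 .
\end{align*}
The last term is nonpositive. Now sum over $m$, using $|y|\le|w|$ and $|w_0|^4=\theta^2|u|^4$.
\end{proof}

Let $H_A$ be the completion of $H$ under $|\cdot|_A$. By \eqref{eq:Bmom}, the map $x\mapsto B_mx$ extends continuously from $H_A$ to $L^2(\Omega;H)$. Hence \eqref{eq:rec} defines Feller chains on $H_A$.

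\begin{proposition}\label{prop:inv}
For every $x_0\in H$, the law of $x_n$ converges weakly in $H_A$ to the law of
\begin{equation}\label{eq:xinf}
x_\infty=\eta\sum_{m\ge0}\hat P_m\zeta_m .
\end{equation}
This law is invariant. We denote it by $\pi$ for SGD and by $\tilde\pi$ for the discretized SME.
\end{proposition}
\begin{proof}
We have
\begin{equation}\label{eq:duhamel}
x_n=P_nx_0+\eta\sum_{m<n}P_{n,m+1}\zeta_m .
\end{equation}
The first term tends to zero in $L^2(\Omega;H_A)$ by Lemma~\ref{lem:prod}(a). Reversing the order of the steps turns the second term into a partial sum of \eqref{eq:xinf}. The terms of that series are orthogonal, and $\E|\hat P_m\zeta_m|_A^2=\E|P_ma|_A^2$ for an independent copy $a$. This is summable by the same lemma. Invariance follows from the Feller property.
\end{proof}

Conditioning on the environment shows that the finite-dimensional marginals of $\tilde\pi$ are Gaussian mixtures. The same holds for $\tilde\varphi_n-\phi^\dagger$ when $\phi_0=\phi^\dagger$.

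\section{Error Analysis in Total Variation}\label{sec:upper}

We begin with a rough form of the result. The precise one is Theorem~\ref{thm:upper}.

\begin{theorem}[informal statement]
If the eigenvalues of $A$ decay fast enough, then $D$ modes of $\phi_n$ and of $\tilde\varphi_n$ are within $O(\sqrt\eta+D/\sqrt n)$ in total variation, for all $n$ and $D$.
\end{theorem}

Fix $n\ge1$ and $\Pi$ as in \eqref{eq:Lambda}. In this section we write
\[
t=n\eta,\quad\Lambda=\Lambda(t),\quad N=N(\Pi),\quad\delta^2=\eta\Lambda+\frac{N^2}n,
\]
and
\[
S=A^{-1/2}\Pi,\qquad J=(I+S^2/t)^{1/2}.
\]
The numbers $\rho_m=r(M^m)$ are nonincreasing and at most $r(e^{-m\eta A})$. Hence $\eta\sum_{m<n}\rho_m^2\le\Lambda$.

Let $C_m$ be the conditional covariance of $x_m$ given the environment, and let $\bar C_m=\E C_m$. Then $C_0=0$ and
\begin{equation}\label{eq:Crec}
C_{m+1}=L_mC_mL_m+\eta^2A_m,\qquad
\bar C_{m+1}=M\bar C_mM+\eta^2\big(A+\E[B\bar C_mB]\big).
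\end{equation}
In particular, $\bar C_m$ is the same for both dynamics. To apply Proposition~\ref{prop:clt}(b) to the sum in \eqref{eq:duhamel}, we need two facts:
\begin{itemize}
\item The fourth powers of the weights have a small sum.
\item The random operator $C_n$ is close to $\bar C_n$ in the Hilbert--Schmidt norm.
\end{itemize}
These are established in Section~\ref{sec:weights} and combined in Section~\ref{sec:global}.

\subsection{Small Weights and Concentration of the Covariance}\label{sec:weights}

Let
\[
\Sigma_m=\eta^2\sum_{i<m}AM^{2i}=\eta(I-M^{2m})(2I-\eta A)^{-1}\preceq\eta I .
\]
If $\|\bar C_m\|\le2\eta$, then $0\preceq\E[B\bar C_mB]\preceq\E[\ip a{\bar C_ma}\,a\otimes a]\preceq A$. So by induction there are operators $I\preceq\Xi_i\preceq2I$ such that
\begin{equation}\label{eq:Cbar}
\bar C_l=\eta^2\sum_{i<l}M^iA^{1/2}\,\Xi_{l-1-i}\,A^{1/2}M^i,\qquad\Sigma_l\preceq\bar C_l\preceq2\Sigma_l .
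\end{equation}
Let $\cU$ consist of the vectors $a$ and $\eta^{-1}M\bar C_la$, with $l<n$ and $a$ ranging over the support. All of them have norm at most $2$.

\begin{lemma}\label{lem:weights}
For $\eta\le\eta_0$ and both dynamics,
\[
\eta^2\sum_{m<n}\ \sup_{u\in\cU}\E|JP_mu|^4\le C\delta^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: deterministic decay.} Put
\[
h_m=(m+1)^{-1/2}\sum_{i\le m}(i+1)^{-1/2}\rho_{\lfloor i/2\rfloor}^{1/2}\ \ge\ \rho_m^{1/2}.
\]
H\"older's inequality, with $(i+1)^{-1/2}=(i+1)^{-5/8}(i+1)^{1/8}$, gives
\[
h_m^4\le C(m+1)^{-3/2}\sum_{i\le m}(i+1)^{1/2}\rho_{\lfloor i/2\rfloor}^2 .
\]
Therefore
\begin{equation}\label{eq:hardy}
\eta\sum_{m<n}h_m^4\le C\Lambda,\qquad h_{n-1}^4\le C\Lambda/t .
\end{equation}
We claim that every $u\in\cU$ satisfies
\begin{equation}\label{eq:U}
|M^mu|\le Ch_m\quad(m\ge0),\qquad|Su|^4\le C(N^2+t\Lambda).
\end{equation}
This is clear for $u=a$. Let $u=\eta^{-1}M\bar C_la$ and $|v|=1$. By \eqref{eq:Cbar},
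\[
|\ip{M^mu}v|\le2\eta\sum_{i<l}|M^ia|_A\,|M^{i+m}v|_A .
\]
By Cauchy--Schwarz and \eqref{eq:Msmooth}, the terms with $i\ge m$ contribute at most $2|M^ma|\le2h_m$. For $i<m$, the second bound in \eqref{eq:Msmooth} gives
\[
|M^ia|_A^2\le\frac{2\rho_{\lfloor i/2\rfloor}}{\eta(i+1)},\qquad|M^{i+m}v|_A^2\le\frac1{\eta(m+1)},
\]
so these terms contribute at most $Ch_m$. The first of these two estimates holds for every $i$. With \eqref{eq:Cbar} it yields
\[
|Su|\le2\eta\sum_{i<n}|M^ia|_A\le C\sqrt t\,h_{n-1}.
\]
Now \eqref{eq:U} follows from \eqref{eq:hardy}.

\emph{Step 2: random decay.} Let $F_m=\sup_{u\in\cU}\E|P_mu|^4$, which is finite. For $k=\lfloor m/2\rfloor$, write
\[
P_mu=M^mu+M^{m-k}(P_k-M^k)u+(P_{m,k}-M^{m-k})P_ku .
\]
Apply Lemma~\ref{lem:prod}(c) to the second term with the operator $M^{m-k}$. Apply it to the third term with the identity, conditionally on $P_ku$. This gives
\[
F_m\le Ch_m^4+C\eta^2\rho_{\lfloor m/2\rfloor}^2+C\eta^2F_{\lfloor m/2\rfloor}.
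\]
Sum over $m<n$. For small $\eta$ the last term is absorbed by the left side, and we obtain $\eta\sum_{m<n}F_m\le C\Lambda$.

Finally, Lemma~\ref{lem:prod}(c) and \eqref{eq:U} give $\E|SP_mu|^4\le C(N^2+t\Lambda)$ for all $m$. Since $|Jv|^2=|v|^2+|Sv|^2/t$, the sum in the statement is at most $C\eta\Lambda+C\eta^2n(N^2+t\Lambda)/t^2\le C\delta^2$.
\end{proof}

\begin{lemma}\label{lem:cov}
For $\eta\le\eta_0$ and both dynamics, $\E\|J(C_n-\bar C_n)J\|_2^2\le C\eta^2\delta^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:Crec}, $C_n-\bar C_n=\sum_{m<n}P_{n,m+1}\Delta_mP_{n,m+1}^*$, where
\begin{align*}
\Delta_m={}&\eta(B_m\bar C_mM+M\bar C_mB_m)\\
&+\eta^2\big(B_m\bar C_mB_m-\E[B\bar C_mB]\big)+\eta^2(A_m-A).
\end{align*}
The operator $\Delta_m$ is centered and independent of all later steps. So the terms of the sum remain orthogonal in mean square after multiplication by $J$ on both sides.

Fix a bounded operator $O$. We estimate the three parts of $O\Delta_mO^*$. The first part is linear in $B_m$, so its second moment is the same for both dynamics, and
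\[
\E\|OB_m\bar C_mMO^*\|_2^2\le\E\,|Oa|^2|OM\bar C_ma|^2 .
\]
For the second part, $\|OB_m\bar C_mB_mO^*\|_2\le2\eta\|OB_m\|_2^2$. As in \eqref{eq:Bmom}, we have $\E\|OB_m\|_2^4\le16\E|Oa|^4$. For the third part, $\E\|O(A_m-A)O^*\|_2^2\le\E|Oa|^4$. Altogether,
\[
\E\|O\Delta_mO^*\|_2^2\le C\eta^4\,\E\big(|Oa|^4+|O\eta^{-1}M\bar C_ma|^4\big).
\]
Take $O=JP_{n,m+1}$, which is independent of $\Delta_m$ and has the law of $JP_{n-1-m}$. Summing over $m$ and using Lemma~\ref{lem:weights} proves the claim.
\end{proof}

\subsection{The Global Estimate}\label{sec:global}

\begin{theorem}[Error Estimate]\label{thm:upper}
Assume \textnormal{(A1)--(A3)}. There are $C$ and $\eta_0$, depending only on the law of $\xi$, such that for all $\eta\le\eta_0$, $n\ge1$ and $\Pi$,
\[
\TV(\Pi\phi_n,\Pi\tilde\varphi_n)\le C\big(1+|\phi_0-\phi^\dagger|\big)^4\Big(\sqrt{\eta\Lambda(n\eta)}+\frac{N(\Pi)}{\sqrt n}\Big).
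\]
Moreover, the invariant measures on $H_A$ satisfy
\[
\TV(\pi,\tilde\pi)\le C\sqrt{\eta\Lambda(\infty)} .
\]
\end{theorem}
\begin{proof}
We may assume $\delta\le1$. Let $R=(\Pi\bar C_n\Pi)^{-1/2}\Pi$, with the inverse taken on the range of $\Pi$. It suffices to compare the laws of $Rx_n$ under the two dynamics. We have $\bar C_n\succeq\Sigma_n\succeq\frac\eta2(I-e^{-2tA})$, and $(1-e^{-z})^{-1}\le1+1/z$ for $z>0$. Hence
\begin{equation}\label{eq:R}
R^*R\preceq\frac2\eta J^2,\qquad r(RM^l)\le\frac2\eta\Big(\rho_l+\frac Nt\Big).
\end{equation}

\emph{Step 1: the measurement noise.} Given the environment, $Rx_n-RP_nx_0$ has covariance $\Gamma=RC_nR^*$. We have $\E\Gamma=I$. By Lemma~\ref{lem:cov} and \eqref{eq:R}, $\E\|\Gamma-I\|_2^2\le C\delta^2$.

For the SME this vector is conditionally Gaussian. For SGD it equals $\sum_m\xi_mb_m$ with $b_m=\eta RP_{n,m+1}a_m$, and Lemma~\ref{lem:weights} gives $\sum_m\E|b_m|^4\le C\delta^2$. Apply \eqref{eq:gauss} or Proposition~\ref{prop:clt}(b) conditionally on the environment. For both dynamics we obtain
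\[
\TV(Rx_n,\ RP_nx_0+G)\le C\delta .
\]

\emph{Step 2: linearizing the signal.} With $y_m=(P_m-M^m)x_0$, we have $RP_nx_0=RM^nx_0+Y+Y'$, where
\[
Y=\sum_{m<n}Y_m,\quad Y_m=\eta RM^{n-1-m}B_mM^mx_0,\quad Y'=\eta\sum_{m<n}RM^{n-1-m}B_my_m .
\]
The terms of $Y'$ are martingale differences. By \eqref{eq:Bmom}, \eqref{eq:R} and Lemma~\ref{lem:prod}(b),
\[
\E|Y'|^2\le2\eta\Big(1+\frac Nt\Big)\sum_m\E|y_m|_A^2\le2\delta^2|x_0|^2 .
\]
By \eqref{eq:gauss}, removing $Y'$ from $RP_nx_0+G$ costs at most $2\delta|x_0|$ in total variation.

\emph{Step 3: comparing the signals.} The $Y_m$ are independent and centered. They have the same covariances under both dynamics, and they are Gaussian for the SME. Since $\E[Bv\otimes Bv]\preceq|v|^2A$,
\[
\mathrm{Cov}\,Y\preceq|x_0|^2R\Sigma_nR^*\preceq|x_0|^2I .
\]
By \eqref{eq:Bmom} and \eqref{eq:R},
\[
\sum_m\E|Y_m|^4\le C\eta^2|x_0|^4\sum_{l<n}\Big(\rho_l+\frac Nt\Big)^2\le C\delta^2|x_0|^4 .
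\]
Proposition~\ref{prop:clt}(a) shows that the two laws of $Y+G$ are within $C(\delta|x_0|^3+\delta^2|x_0|^4)$. Adding the three steps proves the first assertion.

Now take $x_0=0$ and let $n\to\infty$ with $\Pi$ fixed. By Proposition~\ref{prop:inv} and lower semicontinuity, the $\Pi$-marginals of $\pi$ and $\tilde\pi$ are within $C\sqrt{\eta\Lambda(\infty)}$. This bound does not depend on $\Pi$. The cylinder sets form an algebra generating the Borel sets of $H_A$, so the second assertion follows.
\end{proof}

Together with \eqref{eq:series}, this proves \eqref{eq:intro}.

\begin{remark}
The order $\sqrt\eta$ is consistent with the order $\eta^2$ found in \cite{CLNY}. The iterates fluctuate on the scale $\sqrt\eta$, and a bounded functional that resolves this scale has third derivative of size $\eta^{-3/2}$.
\end{remark}

\section{Sharpness for Deconvolution}\label{sec:sharp}

Let $H=L^2(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $a=\mathcal K(\cdot-z)$ with $z$ uniform on $\mathbb T^d$, so that each measurement is a noisy value of $\mathcal K*\phi^\dagger$. We assume that $\mathcal K$ has Fourier coefficients $\sqrt{\ell_j}$, where $\ell_j=\ell(|j|)$ for a positive nonincreasing function $\ell$, and that
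\[
\kappa=\sum_{j\in\mathbb Z^d}\ell_j=|a|^2\le1 .
\]
Then $A$ is the Fourier multiplier with symbol $\ell_j$. Its $k$-th eigenvalue corresponds to a frequency with $k\asymp(1+|j|)^d$. Let $\Pi_K$ project onto the frequencies $|j|\le K$, and let $D_K$ be its rank. Here $N(\Pi_K)=D_K$, and \eqref{eq:series} holds with $C_0=1$, because $r(S)=|S\mathcal K|^2$ for every multiplier $S$.

In this section constants may also depend on $d$.

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Assume \textnormal{(A1)}, \textnormal{(A2)}, $\E\xi^6<\infty$ and $\E\xi^3\ne0$. Let $\eta\le\eta_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\sum_kk\lambda_k<\infty$, then
\[
c\sqrt{\eta\lambda_1}\le\TV(\pi,\tilde\pi)\le C\Big(\eta+\eta\sum_kk\lambda_k\Big)^{1/2}.
\]
\item If $\sum_kk\lambda_k=\infty$, then $\pi$ and $\tilde\pi$ are mutually singular.
\item Fix $T>0$ and $\phi_0$. Let $\eta\to0$, with $n=\lfloor T/\eta\rfloor$ and $K=K(\eta)$. Then $\TV(\Pi_K\phi_n,\Pi_K\tilde\varphi_n)$ tends to $0$ if $D_K^2/n\to0$. It tends to $1$ if $D_K^2/n\to\infty$ and $\phi_0=\phi^\dagger$.
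\item The continuous-time SME \eqref{eq:sme} has an invariant probability measure on $H_A$ with finite second moment. Every such measure is singular to $\pi$.
\end{enumerate}
\end{theorem}

For $\ell_j\asymp(1+|j|)^{-2s}$, case (i) is $s>d$ and case (ii) is $d/2<s\le d$. The upper bounds in (i) and (iii) follow from Theorem~\ref{thm:upper}. We prove the other assertions below.

\subsection{A Tight Frame and Its Skewness}

For SGD, put $\beta_m=\eta\hat P_ma_m$, so that $x_\infty=\sum_m\xi_m\beta_m$. Let $c_\eta=\eta/(2-\eta\kappa)$, which lies in $[\eta/2,\eta]$.

\begin{lemma}\label{lem:frame}
Almost surely, $\sum_{m\ge0}\beta_m\otimes\beta_m=c_\eta I$.
\end{lemma}
\begin{proof}
Since $L_m=I-\eta a_m\otimes a_m$, we have $\eta^2a_m\otimes a_m=c_\eta(I-L_m^2)$. Hence the $n$-th partial sum telescopes to $c_\eta(I-P_n^*P_n)$. For $u\in H$, \eqref{eq:Bmom} gives
\[
\E|P_nu|^2\le|M^nu|^2+\eta^2\sum_{m<n}\rho_{n-1-m}\,\E|P_mu|_A^2 .
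\]
This tends to zero by Lemma~\ref{lem:prod}(a), because $\rho_m=|M^m\mathcal K|^2\to0$. The $L_m$ are contractions, so $|P_nu|$ decreases to zero almost surely. By separability this holds for all $u$ simultaneously.
\end{proof}

Let $\cA$ be either $\{0\}$ or an annulus $\cA_K=\{j\in\mathbb Z^d:K/4<|j|\le K\}$ with $K\ge K_0(d)$. Let $\nu$ be its cardinality. The number of triples in $\cA^3$ with sum zero lies between $c\nu^2$ and $\nu^2$. For the lower bound, choose two frequencies within distance $K/20$ of $(2K/5,0,\dots,0)$.

Let $\Pi_\cA$ project onto the frequencies in $\cA$, and define
\[
S=A^{-1/2}\Pi_\cA,\qquad\cT_\cA(u,v,w)=\int_{\mathbb T^d}(Su)(Sv)(Sw).
\]
Thus $\cT_\cA$ measures the skewness of the deconvolved error in one frequency band. Put
\[
\Theta=\sum_{m<n}\cT_\cA(\beta_m),\qquad\bar\Theta=\sum_{m<n}\cT_\cA(\eta M^ma_m).
\]
We consider two situations:
\begin{itemize}
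\item[(F)] $n\eta\le T$. We then set $n_*=n$ and let constants depend on $T$.
\item[(E)] $n=\infty$, and $\lambda\le\ell_j\le2\cdot16^d\lambda$ on $\cA$ for some $\lambda>0$. We then set $n_*=1/(\eta\lambda)$.
\end{itemize}

\begin{lemma}\label{lem:skew}
In both situations $\bar\Theta$ is deterministic, and
\[
\bar\Theta\ge c\eta^3\nu^2n_*,\qquad\E|\Theta-\bar\Theta|\le C\sqrt\eta\,\bar\Theta,\qquad\sum_{m<n}\E|S\beta_m|^4\le C\eta^4\nu^2n_* .
\]
\end{lemma}
\begin{proof}
Let $\mu_j=1-\eta\ell_j$. The function $f_m=\eta SM^ma_m$ is a translate of $\eta\sum_{j\in\cA}\mu_j^me^{2\pi\mathrm i\,j\cdot z}$. Hence
\[
\bar\Theta=\eta^3\sum_{m<n}\ \sum_{\substack{i,j,k\in\cA\\i+j+k=0}}(\mu_i\mu_j\mu_k)^m\ge c\eta^3\nu^2n_*,
\qquad
\sum_{m<n}|f_m|^p\le\eta^p\nu^{p/2}n_*
\]
for $p=3,4$.

Let $g_m=S\beta_m-f_m=\eta S(\hat P_m-M^m)a_m$. We apply Lemma~\ref{lem:prod} conditionally on $a_m$, with $r(S)=\nu$, to obtain
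\begin{equation}\label{eq:gm}
\sum_{m<n}\E|g_m|^p\le C\eta^p(\eta\nu)^{p/2}n_*,\qquad p=2,3,4 .
\end{equation}
In situation (F) this follows from the uniform bound in part (c). In situation (E) we have $|g_m|_A^2\ge\lambda|g_m|^2$. So parts (b) and (c) give the cases $p=2$ and $p=4$, and Cauchy--Schwarz gives $p=3$. The last claim of the lemma follows.

Functions with frequencies in $\cA$ satisfy $\sup|f|\le\sqrt\nu\,|f|$. Therefore
\[
|\Theta-\bar\Theta|\le C\sqrt\nu\sum_{m<n}\big(|g_m||f_m|^2+|g_m|^3\big).
\]
By H\"older's inequality and \eqref{eq:gm}, its mean is at most $C\sqrt\eta\cdot\eta^3\nu^2n_*$.
\end{proof}

\subsection{The Invariant Measures}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(i)]
Let $X=\ip{x_\infty}1/\sqrt{c_\eta}$. For SGD, $X=\sum_m\xi_m\alpha_m$ with $\alpha_m=\ip{\beta_m}1/\sqrt{c_\eta}$, and $\sum_m\alpha_m^2=1$ by Lemma~\ref{lem:frame}. Apply Lemma~\ref{lem:skew} in situation (E), with $\cA=\{0\}$ and $\lambda=\ell_0=\lambda_1$. For small $\eta$ it gives
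\[
\E\sum_m\alpha_m^3\ge c\sqrt{\eta\lambda_1},\qquad\E\sum_m\alpha_m^4\le C\eta\lambda_1 .
\]
Near zero, $\log\E e^{\mathrm i\alpha\xi}=-\alpha^2/2-\mathrm i\alpha^3\E\xi^3/6+O(\alpha^4)$. Also $(\sum_m|\alpha_m|^3)^2\le\sum_m\alpha_m^4$. Hence
\[
\E[\sin X\mid(a_m)]=-\frac{\E\xi^3}{6\sqrt e}\sum_m\alpha_m^3+O\Big(\sum_m\alpha_m^4\Big).
\]
The expansion gives this when $\sum_m\alpha_m^4$ is small, and otherwise it is trivial. So $|\E\sin X|\ge c\sqrt{\eta\lambda_1}$ under $\pi$. Under $\tilde\pi$ the mean is zero by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
\emph{Step 1: choosing frequency bands.} Let $u_q=16^{dq}\ell(4^q)$ for integers $q\ge0$. The hypothesis implies $\sum_qu_q=\infty$. Call $q\ge1$ \emph{good} if $u_q\ge u_{q-1}/2$. The terms that are not good satisfy $u_q<u_{q-1}/2$, so
\[
\sum_{\substack{1\le q\le i\\q\text{ good}}}u_q\ \ge\ \frac12\sum_{1\le q\le i}u_q-\frac{u_0}2\ \longrightarrow\ \infty .
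\]
Discard the finitely many $q$ with $4^q<K_0$. For good $q$, the annulus $\cA=\cA_{4^q}$ is in situation (E) with $\lambda=\ell(4^q)$, and $\nu^2\lambda\asymp u_q$. Let $\cT_q=\cT_\cA/\bar\Theta$. Since $\|\cT_\cA\|_2\le\nu\lambda^{-3/2}$, Lemma~\ref{lem:skew} gives $\|\cT_q\|_2^2\le C\eta^{-4}/u_q$.

The annuli are disjoint, so the forms $\cT_q$ are orthogonal. Consider the averages
\[
\cT^{(i)}=\frac{\sum u_q\cT_q}{\sum u_q},\qquad\Theta^{(i)}=\sum_{m\ge0}\cT^{(i)}(\beta_m),
\]
where the sums defining $\cT^{(i)}$ run over good $q\le i$. For $\eta\le\eta_0$ they satisfy
\begin{equation}\label{eq:tests}
\|\cT^{(i)}\|_2\to0,\qquad\E|\Theta^{(i)}-1|\le\frac12,\qquad\sum_k\cT^{(i)}(e_k,e_k,\cdot)=0 .
\end{equation}
The last identity holds because, for each annulus, the function $\sum_k(Se_k)^2$ is constant, while $Sw$ has mean zero for every $w$.

Koml\'os' theorem \cite{Komlos} states that a sequence bounded in $L^1$ has a subsequence whose arithmetic means converge almost surely. Passing to such means preserves \eqref{eq:tests}. We may therefore assume that $\Theta^{(i)}\to\Theta^{(\infty)}$ almost surely. By Fatou's lemma, $\E|\Theta^{(\infty)}-1|\le1/2$.

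\emph{Step 2: the limit is constant.} Let $\beta_m'$ be the frame built from the shifted sequence $(a_1,a_2,\dots)$. Then $\beta_0=\eta a_0$ and $\beta_{m+1}=L_0\beta'_m$. For any symmetric trilinear $\cT$,
\[
\cT(L_0v)-\cT(v)=-\eta\ip{a_0}v\,U(v,v),
\]
where
\[
U=\cT(a_0,L_0\cdot,L_0\cdot)+\cT(a_0,\cdot,L_0\cdot)+\cT(a_0,\cdot,\cdot),\qquad\|U\|_2\le3\|\cT\|_2 .
\]
By Lemma~\ref{lem:frame}, $\sum_m\ip{a_0}{\beta_m'}^2\le c_\eta$ and $\sum_mU(\beta'_m,\beta'_m)^2\le c_\eta^2\|U\|_2^2$. Cauchy--Schwarz now gives
\[
\Big|\sum_m\cT(\beta_m)-\sum_m\cT(\beta'_m)\Big|\le C\|\cT\|_2 .
\]
Since $\|\cT^{(i)}\|_2\to0$, the limit $\Theta^{(\infty)}$ is invariant under the shift of the i.i.d.\ sequence $(a_m)$. By ergodicity it is a constant, and this constant is at least $1/2$.

\emph{Step 3: separation.} Each $\cT^{(i)}$ involves finitely many modes. Apply Lemma~\ref{lem:cubic} conditionally on $(a_m)$. By Lemma~\ref{lem:frame} and \eqref{eq:tests}, the variable $\cT^{(i)}(x_\infty)$ has conditional mean $\Theta^{(i)}\E\xi^3$ and conditional variance at most $Cc_\eta^3\|\cT^{(i)}\|_2^2$. Thus, under $\pi$, it converges in probability to the nonzero constant $\Theta^{(\infty)}\E\xi^3$. Lemma~\ref{lem:mixture} gives $\TV(\pi,\tilde\pi)=1$.
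\end{proof}

The proof shows more. In case (ii), $\pi$ is singular to every mixture of centered Gaussian measures, so no other model of that kind can repair the SME.

\subsection{The Resolution Limit at Finite Time}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(iii)]
Take $\cA=\cA_K$ in situation (F). Then $\nu\asymp D_K$ and $\omega:=\nu\sqrt\eta\to\infty$. Since $x_0=0$, the SGD error $x_n$ has the law of $X=\sum_{m<n}\xi_m\beta_m$.

The operator $\Gamma=\sum_{m<n}S\beta_m\otimes S\beta_m$ has the law of $SC_nS$. By \eqref{eq:Cbar}, $\|\E\Gamma\|\le2\eta^2n\le2T\eta$. Apply Lemma~\ref{lem:cov} with $\Pi=\Pi_\cA$, for which $\delta^2\le C\omega^2$ and $S^2\preceq TJ^2$. It gives
\[
\|\Gamma-\E\Gamma\|_2=O_{\mathbb P}(\eta\omega),\quad\|\Gamma\|=O_{\mathbb P}(\eta\omega),\quad\|\Gamma\|_2^2=O_{\mathbb P}\big(\eta^2(\nu+\omega^2)\big).
\]

Write $\Gamma(z,z')$ for the integral kernel of $\Gamma$. Any operator $O$ on the range of $\Pi_\cA$ satisfies
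\[
|O(z,z')|\le\nu\|O\|,\qquad\int O(z,z)^2dz\le\nu\|O\|_2^2 .
\]
This follows by writing $O(z,z')=\ip{Ok_{z'}}{k_z}$, where the reproducing kernel $k_z$ has squared norm $\nu$.

Now let $t_{klm}=\cT_\cA(\beta_k,\beta_l,\beta_m)$. Then
\[
\sum_{k,l,m}t_{klm}^2=\iint\Gamma(z,z')^3\,dz\,dz'\le\nu\|\Gamma\|\,\|\Gamma\|_2^2 .
\]
Also $\sum_l(\sum_mt_{mml})^2=\ip{\Gamma g}g$, where $g$ is the image of $z\mapsto\Gamma(z,z)$ under $\Pi_\cA$. The operator $\E\Gamma$ commutes with translations. Its diagonal is therefore constant and does not contribute to $g$. Hence
\[
\ip{\Gamma g}g\le\nu\|\Gamma\|\,\|\Gamma-\E\Gamma\|_2^2 .
\]
By Lemma~\ref{lem:skew}, $\bar\Theta^2\ge c\eta^3\nu^2\omega^2$. Lemma~\ref{lem:cubic} thus gives
\[
\frac{\mathrm{Var}\big(\cT_\cA(X)\mid(a_m)\big)}{\bar\Theta^2}=O_{\mathbb P}\Big(\frac{\nu+\omega^2}{\nu\omega}\Big)=O_{\mathbb P}\Big(\frac1\omega+\sqrt\eta\Big).
\]
The conditional mean is $\Theta\,\E\xi^3$, and $\Theta/\bar\Theta\to1$ in $L^1$ by Lemma~\ref{lem:skew}. So $\cT_\cA(X)/\bar\Theta\to\E\xi^3$ in probability, and Lemma~\ref{lem:mixture} applies.
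\end{proof}

\subsection{The Continuous-Time Equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iv)]
We have $|Ax|\le|x|_A$. As Hilbert--Schmidt operators into $H$, the diffusion coefficients satisfy $\|\sigma(x)-\sigma(x')\|_2\le|x-x'|_A$. Hence \eqref{eq:sme} has Lipschitz coefficients on $H_A$ and defines a Feller process there \cite{DZ}. Moreover, $x_t-x_0\in H$ almost surely.

Let $v_j=\E|\hat x_t(j)|^2$, where $\hat x_t(j)$ is the $j$-th Fourier coefficient, and let $m=\sum_j\ell_jv_j$. It\^o's formula gives
\begin{equation}\label{eq:ode}
\dot v_j=-(2\ell_j+\eta\ell_j^2)\,v_j+\eta\ell_j(1+m).
\end{equation}
Note that $c_\eta=\frac\eta2(1+\kappa c_\eta)$. So for $x_0=0$ we have $v_j\le c_\eta$ at all times. Since $\sum_j\ell_j<\infty$, the laws of $x_t$ are tight in $H_A$. The Krylov--Bogoliubov theorem then provides an invariant measure with finite second moment.

For any invariant probability measure with finite second moment, \eqref{eq:ode} gives
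\[
v_j=\frac{\eta(1+m)}{2+\eta\ell_j}<\bar v:=\frac\eta2(1+m).
\]
Then $m<\kappa\bar v$, so $\bar v<\frac\eta2(1+\kappa\bar v)$. This means that $\bar v<c_\eta$.

Consider the set
\[
\mathcal E=\Big\{x\in H_A:\ \lim_{i\to\infty}|\Pi_{2^i}x|^2/D_{2^i}=c_\eta\Big\}.
\]
Under $\pi$, Lemma~\ref{lem:frame} shows that $|\Pi_Kx|^2$ has mean $c_\eta D_K$ and variance at most $Cc_\eta^2D_K$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\pi(\mathcal E)=1$.

The set $\mathcal E$ is unchanged by translations by elements of $H$. Hence solutions of \eqref{eq:sme} neither enter nor leave it. Suppose an invariant measure with finite second moment charged $\mathcal E$. Its normalized restriction to $\mathcal E$ would be another such measure. For that restriction, Fatou's lemma would give $c_\eta\le\bar v$, a contradiction.
\end{proof}

This argument does not use the skewness of the noise. It also shows that $\pi(H)=0$, so the larger space $H_A$ is necessary.

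\section{Conclusion}

For linear inverse problems with sufficiently fast spectral decay, the discretized SME predicts the probability of every event under the equilibrium of SGD, up to an error $O(\sqrt\eta)$. For deconvolution with skewed noise, the required decay is exactly $\sum_kk\lambda_k<\infty$, and otherwise a single sample distinguishes the two equilibria with certainty. At finite time the approximation holds on $o(\sqrt n)$ modes. The continuous-time equation misses the equilibrium variance of the high modes and is never accurate in this sense. This strengthens the observation in \cite{CLNY} that SGD is closer to the discretized equation than to the equation itself.

Several questions remain. Our lower bounds for the discretized equation use translation invariance and a nonzero third moment. For symmetric noise Theorem~\ref{thm:upper} still applies, but we expect a weaker condition to suffice. Nonlinear forward maps and repeated passes over a fixed noisy data set destroy the conditional independence used here, and they would need a different argument.

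\appendix
\section{Proof of Proposition~\ref{prop:clt}}\label{app}

\emph{Part (a).} Let $g$ be measurable with $|g|\le1$, and put $f(x)=\E g(x+G)$. The entries of $D^kf(x)$ are Hermite coefficients of $g(x+\cdot)$. So Bessel's inequality gives $\|D^kf(x)\|_2\le\sqrt{k!}$.

Let $Z_m$ be independent centered Gaussian vectors with the covariances of the $Y_m$. Then $\E|Z_m|^4\le3\E|Y_m|^4$. For $0\le\theta\le\pi/2$, put
\[
U_m=\sin\theta\,Y_m+\cos\theta\,Z_m,\qquad U_m'=\partial_\theta U_m,\qquad U=\sum_mU_m .
\]
We have
\[
\E U_m'=0,\qquad\E\,U_m\otimes U_m'=0,\qquad\E\,U_m\otimes U_m\otimes U_m'=\sin^2\theta\cos\theta\ \E Y_m^{\otimes3}.
\]
In $\partial_\theta\E f(U)=\sum_m\E\ip{\nabla f(U)}{U_m'}$, expand $\nabla f$ to second order around $U-U_m$. Then replace $D^3f(U-U_m)$ by $D^3f(U)$ in the surviving term. Each of these operations costs $O(\E|Y_m|^4)$, so
\[
\partial_\theta\E f(U)=\tfrac12\sin^2\theta\cos\theta\,\Big\langle\E D^3f(U),\sum_m\E Y_m^{\otimes3}\Big\rangle+O(m_4).
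\]
For any deterministic trilinear form $\cT$, Cauchy--Schwarz gives
\[
\Big|\sum_m\E\,\cT(Y_m,Y_m,Y_m)\Big|\le\sqrt{m_4}\Big(\sum_m\E\|\cT(\cdot,\cdot,Y_m)\|_2^2\Big)^{1/2}\le b\sqrt{m_4}\,\|\cT\|_2 .
\]
Integrating in $\theta$ proves (a).

\medskip\noindent
\emph{Part (b).} Let $\Gamma=\sum_mb_m\otimes b_m$ and $\varepsilon=\|\Gamma-I\|_2+(\sum_m|b_m|^4)^{1/2}$. We may assume $\varepsilon\le1/2$.

\emph{Step 1: one smooth law.} Let $\vartheta$ have density $p(v)\propto(11-v^2)^4$ on $[-\sqrt{11},\sqrt{11}]$. Put
\[
\tau(v)=\frac{1-v^2}{10},\qquad s(v)=-\frac{p'(v)}{p(v)}=\frac{8v}{11-v^2}.
\]
Integration by parts gives, for smooth $\psi$,
\begin{equation}\label{eq:ibp}
\E\,\vartheta\psi(\vartheta)=\E\,(1+\tau(\vartheta))\psi'(\vartheta),\qquad\E\,\psi'(\vartheta)=\E\,s(\vartheta)\psi(\vartheta).
\end{equation}
In particular, $\vartheta$ has variance one, and the variables $\tau$, $s$ and $\tau s-\tau'$ evaluated at $\vartheta$ are centered. They are also square integrable.

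We first prove (b) for i.i.d.\ copies $\vartheta_m$ of $\vartheta$. Replacing $b_m$ by $\Gamma^{-1/2}b_m$ and using \eqref{eq:gauss}, we may assume $\Gamma=I$. Let $X=\sum_m\vartheta_mb_m$, and let a subscript $m$ on $\tau$, $\tau'$ or $s$ denote evaluation at $\vartheta_m$. For a smooth vector field $F$, the first identity in \eqref{eq:ibp} gives
\[
\E\ip X{F(X)}-\E\,\mathrm{div}F(X)=\sum_m\E\,\tau_m\ip{b_m}{DF(X)b_m}.
\]
Since $\Gamma=I$, we have $DF(X)b_m=\sum_l\ip{b_m}{b_l}\,\partial_{\vartheta_l}F(X)$. By the second identity, the right side above equals $\E\ip{F(X)}w$, where
\[
w=\sum_{l\ne m}\ip{b_m}{b_l}\,\tau_ms_l\,b_m+\sum_m(\tau_ms_m-\tau_m')\,|b_m|^2b_m .
\]
In each sum, terms with different index sets are uncorrelated. Also $\sum_l\ip{b_m}{b_l}^2=|b_m|^2\le1$. Therefore $\E|w|^2\le C\sum_m|b_m|^4$.

Let $g$ be smooth and compactly supported, with $|g|\le1$. Let $(O_u)$ be the Ornstein--Uhlenbeck semigroup, and take $F=\int_0^\infty\nabla O_ug\,du$. Then
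\[
\ip x{F(x)}-\mathrm{div}F(x)=g(x)-\E g(G),\qquad|F|\le\int_0^\infty\frac{e^{-u}\,du}{\sqrt{1-e^{-2u}}}=\frac\pi2 .
\]
Hence $\TV(X,G)\le C\,\E|w|\le C\varepsilon$.

\emph{Step 2: splitting.} By (A2), the law of $\xi$ dominates $q$ times the law of $v_0+h\vartheta$, for some $q\in(0,1)$, $h>0$ and $v_0\in\mathbb R$. We can therefore realize
\[
\xi_m=h\chi_m\vartheta_m+U_m .
\]
Here the pairs $(\chi_m,U_m)$ are i.i.d.\ and independent of $(\vartheta_m)$, and $\chi_m$ is Bernoulli with mean $q$. Moreover, $\E U_m=0$, $\E U_m^2=1-qh^2$ and $\E U_m^4<\infty$.

Condition on these pairs and apply Step 1 to the vectors $\chi_mb_m/\sqrt q$. Since
\[
\E\Big\|\frac1q\sum_m\chi_m\,b_m\otimes b_m-\Gamma\Big\|_2^2\le\frac1q\sum_m|b_m|^4,
\]
the sum $\sum_m\xi_mb_m$ is within $C\varepsilon$ of $\sum_mU_mb_m+h\sqrt q\,G$ in total variation. By part (a), the latter is within $C\varepsilon$ of $N\big(0,(1-qh^2)\Gamma+qh^2I\big)$. By \eqref{eq:gauss}, this is within $C\varepsilon$ of $G$. \qed

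\end{document}
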